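# Global accessibility of the modified Newton's method for complex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every complex polynomial of degree $d\ge4$, the modified Newton's method converges to a root from all starting points outside a set of finite area. If $d\ge2$ and there are at least two distinct roots, the exceptional set has area of exact order $R^{3-d}$ in the annulus $R\le|x|\le2R$ for large $R$. For $d\ge4$ and roots in the closed unit disc, its largest possible total area is $\pi+O(\log d/d)$. When the roots are simple, the upper bounds pass to a quadratically convergent predictor–corrector method with Steffensen's method as corrector. Newton's method can fail on a set of positive density, and Steffensen's method alone converges only on a set of finite area when $d\ge3$.

**MSC:** 65H05, 37F10, 37F75

**Keywords:** Modified Newton's method; Steffensen's method; Accessibility; Global convergence; Polynomial vector field

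## 1. Introduction

Let $p$ be a complex polynomial of degree $d\ge2$. Three classical iterations for solving $p(x)=0$ are Newton's method,

$$x_{k+1}=x_k-\frac{p(x_k)}{p'(x_k)},\tag{1}$$

Steffensen's method,

$$x_{k+1}=x_k-\frac{p(x_k)^2}{p(x_k+p(x_k))-p(x_k)},\tag{2}$$

and the modified Newton's method, in which the derivative is computed only once,

$$x_{k+1}=x_k-\frac{p(x_k)}{p'(x_0)}.\tag{3}$$

Ezquerro, Hernández, Romero and Velasco [1] compare these methods by their *accessibility*, that is, by the set of starting points from which they converge. They observe on $z^3-1$ that this set is much smaller for (2) than for (1); see also [2,3,4]. They propose to run (3) as a predictor and then switch to (2). Their justification, valid in Banach spaces, is that (1) and (3) converge under the same Kantorovich condition [5].

That condition requires $|pp''/p'^2|\le1/2$ at $x_0$, and this quantity tends to $1-1/d$ at infinity. For $d\ge3$ it therefore certifies only a bounded set of starting points. We ask what the true accessibility of the predictor is.

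Let $E(p)$ be the set of points $x_0$ for which (3) is undefined or does not converge to a root. Our two main results are the following.

* If $p$ has at least two distinct roots, then near infinity $E(p)$ is confined to at most $2(d-1)^2$ channels of width $O(|x|^{2-d})$, and it fills a definite fraction of each. Its area is finite if and only if $d\ge4$ (Theorem 5).
* If the roots lie in the closed unit disc, then $E(p)$ occupies an exponentially small fraction, as $d\to\infty$, of each fixed circle $|x|=R>1$, uniformly in $p$. For $d\ge4$, the supremum of the area of $E(p)$ over these polynomials is $\pi+O(\log d/d)$ (Theorem 7).

Thus, for $d\ge4$, the predictor is as accessible as any method can be, up to a set of finite area. Newton's method does not have this property.

Much more is known about the global behaviour of other root finders. McMullen [6] showed that no purely iterative rational algorithm is generally convergent for $d\ge4$. There is no conflict with our results, since the map iterated in (3) depends on $x_0$. The Weierstrass and Ehrlich–Aberth methods are not generally convergent either [7,8]. Smale [9] asked for the least proportion of the disc $|x|<2$ from which (1) converges when the roots lie in the unit disc. Friedman [10] proved that it is positive, and Hubbard, Schleicher and Sutherland [11] constructed universal sets of starting points. For (3), Theorem 7 shows that this least proportion tends to $3/4$. The published convergence theorems for (3) known to us are local or semilocal, or assume monotonicity or convexity.

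Our proofs view (3) as Euler's scheme for $z'=-p(z)$ with the complex step $1/p'(x_0)$. The geometry of this equation is due to Douady, Estrada and Sentenac [12]; see also [13,14]. Comparing iterates with such flows is a technique of parabolic implosion [15,16,17], which also suggests our lower bound. Here the comparison is carried to within a constant multiple of the step size from the bad directions and, with a logarithmic loss, is made uniform in $p$.

The results concern one complex variable, and they concern convergence rather than speed. From a distant starting point the predictor is slow, since its multiplier at a root $\zeta$ is $1-p'(\zeta)/p'(x_0)$.

In Section 2, we describe the flow. In Section 3, we show that (3) follows one of its trajectories. Sections 4 and 5 contain the two main theorems. In Section 6, we compare the predictor–corrector method with (1) and (2), and Section 7 gives examples.

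Throughout, $D(t,a)$ is an open disc and $Z$ is the set of roots. Since (3) is unchanged when $p$ is multiplied by a constant, we take $p$ monic in Sections 2–5. Constants, denoted by $C$ or implied by $O$ and $\asymp$, may depend on $p$ in Sections 4, 6 and 7. In Sections 3 and 5 they are absolute.

## 2. The flow behind the modified Newton's method

### 2.1. Rays

For $z\notin Z$, let $r(z)$ be the radius of convergence of the solution of $\Phi'=-p(\Phi)$, $\Phi(0)=z$. This solution is a local isometry onto the metric $|dz/p(z)|$. Every path from $z$ of length less than $r(z)$ lifts to the disc of convergence, and $\Phi$ tends to $\infty$ along some radius of that disc. Hence $r(z)$ is the distance from $z$ to $\infty$ in this metric. In particular, $r(z)\to\infty$ if and only if $z$ approaches $Z$.

Near infinity we write

$$\tau(z)=\int_z^\infty\frac{dw}{p(w)}=\xi(z)^{d-1},\qquad \xi(z)\sim\frac{(d-1)^{-1/(d-1)}}{z}.$$

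Then $\xi$ is a local coordinate, and $\tau$ increases at unit rate along solutions. For small $\tau_0>0$, the set $\{r<2\tau_0\}$ is a flat cone of angle $2\pi(d-1)$, on which $r=|\tau|$.

A *direction* is an element $\theta$ of $\mathbb R/2\pi(d-1)\mathbb Z$. The *ray* $\gamma_\theta$ is the maximal real trajectory of $z'=-e^{i\theta}p(z)$ such that $\xi(\gamma_\theta(s))=s^{1/(d-1)}e^{i\theta/(d-1)}$ for small $s>0$.

We call $\theta$ *singular* if $\gamma_\theta$ returns to $\infty$ at a finite time $H$. Otherwise $\gamma_\theta$ is defined for all $s>0$. A singular ray together with $\infty$ is a Jordan curve. If $S$ is the set of roots on one side of it, then

$$He^{i\theta}=\pm2\pi i\sum_{\zeta\in S}\operatorname{Res}_\zeta\frac1p .\tag{4}$$

Bounds like the next one, with a better constant, are due to Tahar [14]. We include a short proof.

**Lemma 1.** *There are at most $2(d-1)^2$ singular directions. There is at least one if $p$ has two distinct roots.*

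**Proof.** A singular ray $\gamma_\theta$ returns to $\infty$ along a direction $\theta+(2k+1)\pi$, with $0\le k\le d-2$. It divides the cone into two sectors of opening at least $\pi$, one on its left and one on its right.

Suppose that $\theta+\beta$, with $0<\beta<\pi$, is singular with the same $k$. Then $\gamma_{\theta+\beta}$ starts on the left of $\gamma_\theta$ and ends on its right. At a common point, however, its velocity is $e^{i\beta}$ times that of $\gamma_\theta$, so it can cross only from right to left. This is a contradiction. Each $k$ therefore accounts for at most $2(d-1)$ directions.

If no direction is singular, the rays define a meromorphic function on the whole $\xi$-plane. It omits $Z$ and has one pole, which is simple. It is bounded for large $\xi$, because $r(\gamma_\theta(s))\ge s$. So it is a Möbius map, and it omits only one value. □

Given $x_0$ with $p'(x_0)\neq0$, put $\varepsilon=1/p'(x_0)$ and $q=\varepsilon p$. For a direction $\theta$ with $e^{i\theta}=\varepsilon/|\varepsilon|$, put

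$$\phi(s)=\gamma_\theta(|\varepsilon|s),\qquad \rho(s)=r(\phi(s))/|\varepsilon| .$$

Then $\phi'=-q(\phi)$, and (3) reads $x_{k+1}=x_k-q(x_k)$. The function $\phi$ is holomorphic on the union of the discs $D(s,\rho(s))$. This union is simply connected, and $\phi'\ne0$ on it.

If no singular direction is at distance less than $\alpha\le1/2$ from $\theta$, then $\phi$ is holomorphic on $\Sigma=\{|\arg t|<\alpha\}$, and

$$\rho(s)\ge s\sin\alpha.\tag{5}$$

### 2.2. Closed trajectories

We say that $\Pi'\ne0$ is a *period at $s$* if $\phi$ continues along the segment from $s$ to $s+\Pi'$ and $\phi(s+\Pi')=\phi(s)$. Let $T\in[0,\infty]$ be the infimum of the $s>0$ at which there is a period.

**Lemma 2.** *If $T<\infty$, then $\phi(s)$ tends to a simple root $\zeta$, and $\mu=q'(\zeta)$ has positive real part. Every period is an integer multiple of $\Pi=2\pi i/\mu$. Moreover, $\phi$ extends to a $\Pi$-periodic function on the half-plane $\operatorname{Re}(\mu(t-T))>0$.*

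**Proof.** Let $\Pi'$ be a period at $s$. Then $\phi(s)$ lies on a closed trajectory of $z'=-\Pi'q(z)$, which bounds a Jordan domain $B$. The real flow is a group of automorphisms of $B$. Its time-one map is the identity on $\partial B$, hence on $B$. A Riemann map $\psi$ of $B$ therefore conjugates the flow to a group of rotations.

It follows that $\zeta=\psi(0)$ is a simple root, that $q(\psi(w))=\mu w\psi'(w)$, and that $\Pi'\in\Pi\mathbb Z$. The map $\psi$ extends across the unit circle, and we normalize it by $\psi(1)=\phi(s)$. Then

$$\phi(s+t)=\psi(e^{-\mu t})\qquad\text{for }\operatorname{Re}(\mu t)\ge0 .$$

If $\operatorname{Re}\mu\le0$, the ray would be bounded in backward time, which is false. Thus $\operatorname{Re}\mu>0$ and the ray tends to $\zeta$. In particular, $\zeta$ does not depend on $s$, and we may let $s$ approach $T$. □

When $T<\infty$, we write $c=|\Pi|$ and $b=\operatorname{Re}\mu/|\mu|$, so that

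$$|\operatorname{Im}\Pi|=bc,\qquad|\operatorname{Re}\Pi|=c\sqrt{1-b^2},\qquad\rho(s)\ge b(s-T).\tag{6}$$

Put $m(s)=\min\{\rho(s),c\}$ if there is a period at $s$, and $m(s)=\rho(s)$ otherwise. Since $\rho$ is 1-Lipschitz, $m(s')\le m(s)+s'-s$ for $s'>s$. We claim that

$$|t-s|\le\frac{\rho(s)}2\quad\Longrightarrow\quad\phi\text{ is univalent on }D\Big(t,\frac{m(s)}2\Big)\ \text{ and }\ \Big|\frac{\phi''(t)}{\phi'(t)}\Big|\le\frac8{m(s)}.\tag{7}$$

Indeed, suppose that $\phi(t')=\phi(t'+\Pi')$ for two distinct points of that disc. By uniqueness of solutions, $\phi(\cdot+\Pi')=\phi$ on the convex set $D\cap(D-\Pi')$, where $D=D(s,\rho(s))$. This set contains $s$, because $|\Pi'|<m(s)$. So $\Pi'$ is a period at $s$ shorter than $c$, contrary to Lemma 2. The inequality in (7) is then Bieberbach's.

## 3. Convergence of the modified Newton's method along a ray

### 3.1. Following a ray

The sideways drift of (3) is controlled by the net turning of the ray. For $s\ge\sigma>0$, define

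$$J(s)=1+|\arg\phi'(s)-\arg\phi'(\sigma)|+\int_\sigma^s\frac{ds'}{m(s')^2},$$

with a continuous branch of the argument.

**Lemma 3.** *There is an absolute constant $K$ with the following property. Suppose that $x_{k_0}=\phi(t_{k_0})$, where $\operatorname{Re}t_{k_0}=\sigma$ and $|\operatorname{Im}t_{k_0}|\le1$. Suppose also that, for some $S\le\infty$,*

$$m(s)\ge K\quad\text{and}\quad\rho(s)\ge KJ(s)\qquad(\sigma\le s<S).\tag{8}$$

*Then $x_k=\phi(t_k)$ for $k\ge k_0$, where $s_k=\operatorname{Re}t_k$ increases by steps between $1/2$ and $3/2$, until $s_k$ reaches $S-2$. For these $k$,*

$$|\operatorname{Im}t_k|\le CJ(s_k)\le\frac{\rho(s_k)}4,\qquad t_k-t_{k_0}+\frac12\log\frac{\phi'(t_k)}{\phi'(t_{k_0})}=k-k_0+O(J(s_k)).\tag{9}$$

*If $S=\infty$ and $\rho(s)\to\infty$, then (3) converges to a root.*

**Proof.** Assume the statement up to $k$, and put $a=m(s_k)/2$. By (7) and Koebe's theorem, the function

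$$v\mapsto\phi^{-1}\big(\phi(t_k)+v\phi'(t_k)\big)-t_k$$

is holomorphic and bounded by $a$ on $|v|<a/4$. Since $x_{k+1}=\phi(t_k)+\phi'(t_k)$, Cauchy's estimates give $x_{k+1}=\phi(t_{k+1})$ with

$$t_{k+1}=t_k+1-\frac{\phi''(t_k)}{2\phi'(t_k)}+O(a^{-2}).$$

On $D(t_k,a/2)$ we have $|\phi''/\phi'|\le8/a$. Hence

$$\log\phi'(t_{k+1})-\log\phi'(t_k)=\frac{\phi''(t_k)}{\phi'(t_k)}+O(a^{-2}).$$

So $t+\frac12\log\phi'(t)$ increases by $1+O(a^{-2})$ in this step.

For large $K$, we have $1/2\le s_{k+1}-s_k\le3/2$ and $|\operatorname{Im}t_{k+1}|\le\rho(s_{k+1})/2$. Also $m\le2m(s_k)$ on $[s_k,s_{k+1}]$, so the error $O(a^{-2})$ is at most $C\int_{s_k}^{s_{k+1}}m^{-2}$. Summing over the steps proves the second part of (9) for $k+1$.

We now take imaginary parts in that sum. By (7), if $K\ge8$,

$$|\arg\phi'(t_j)-\arg\phi'(s_j)|\le|\operatorname{Im}t_j|\qquad(j=k_0,\ k+1).$$

Therefore $\frac12|\operatorname{Im}t_{k+1}|\le CJ(s_{k+1})$, with $C$ independent of $K$. Taking $K$ large closes the induction.

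In the last case, $r(x_k)\ge|\varepsilon|\rho(s_k)/2\to\infty$. So $x_k$ approaches the finite set $Z$ while $x_{k+1}-x_k\to0$, and the sequence converges to a root. □

### 3.2. Reaching a ray

The first steps of (3) are not small in the sense of (8), and need a separate argument. Put

$$\lambda(z)=(d-1)\log\frac{|z|+1}2 .$$

**Lemma 4.** *There is an absolute constant $M$ with the following property. Suppose that the roots lie in the closed unit disc and that $\lambda(x_0)\ge2M$. Put $L=e^{\lambda(x_0)-M}$. Then there is a direction $\theta$ with $e^{i\theta}=\varepsilon/|\varepsilon|$, at distance less than $1$ from the direction of a shortest ray from $\infty$ to $x_0$, such that:*

(i) *$\phi$ is holomorphic and univalent on $D(s,s/2)$ for $2\le s\le L$;*

(ii) *$x_{k_0}=\phi(t_{k_0})$ for some $k_0\le M$, with $32K\le\operatorname{Re}t_{k_0}\le M$ and $|\operatorname{Im}t_{k_0}|\le1$.*

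**Proof.** Let $u=p/p'$. For $|z|>1$, the image of the closed unit disc under $\zeta\mapsto1/(z-\zeta)$ is convex. Hence $u(z)=(z-\omega(z))/d$, with $\omega$ holomorphic and $|\omega|\le1$. The Schwarz–Pick lemma gives

$$\Big|u'(z)-\frac1d\Big|\le\frac1{d(|z|^2-1)}\le\frac1{4\lambda(z)}.\tag{10}$$

By the Gauss–Lucas theorem, $|p'/p''|\le(|z|+1)/(d-1)$ there. So the solution of

$$\Psi'=-\frac{p'(\Psi)}{p''(\Psi)}=-\frac{u(\Psi)}{1-u'(\Psi)},\qquad\Psi(0)=x_0,$$

exists for $|w|<\lambda(x_0)$ and satisfies

$$\lambda(\Psi(w))\ge\lambda(x_0)-|w|,\qquad p'(\Psi(w))=e^{-w}p'(x_0).$$

With $a=1/(d-1)$, define

$$t(w)=1+a+\int_0^w\frac{e^v\,dv}{1-u'(\Psi(v))}.$$

Then $\chi=\Psi\circ t^{-1}$ solves $\chi'=-q(\chi)$, with $\chi(1+a)=x_0$.

It suffices to prove (i) and (ii) for all late terms of any sequence of data with $M\to\infty$ along which $a$ converges. We also write $a\in[0,1]$ for the limit. By (10), the logarithmic derivative of $u(\Psi(w))$ tends to $-a$. Thus, locally uniformly on $\mathbb C$,

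$$t(w)\to(1+a)e^w,\qquad\frac{\Psi'(w)}{u(x_0)}\to-(1+a)e^{-aw},\qquad\frac{q(\Psi(w))}{u(x_0)}\to e^{-(1+a)w}.\tag{11}$$

*The ray.* By (11), $\chi$ eventually continues to a fixed neighbourhood of any compact path from $1+a$ that avoids $0$, and there $\chi'/u(x_0)\to-(t/(1+a))^{-1-a}$.

The radius of convergence of $\chi$ at $1+a$ is at most $1+a+o(1)$. Otherwise, along a subsequence, the maximum principle on a small circle about $0$ would bound $\chi'/u(x_0)$ uniformly near $0$, although the limit is unbounded there.

Let $t_*$ be a point of the circle of convergence at which $\chi$ tends radially to $\infty$. Every nonzero point of the closed disc $|t-(1+a)|\le1+a$ is joined to the centre by a segment avoiding $0$. So no such point is a limit of $t_*$, and $t_*\to0$.

The radius from $t_*$ to $1+a$ is mapped to a shortest ray to $x_0$. Hence $\phi(t)=\chi(t+t_*)$ corresponds to a direction $\theta$ with $e^{i\theta}=\varepsilon/|\varepsilon|$, at distance $o(1)$ from the direction of that ray.

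*Proof of (i).* On the rectangle $-2\le\operatorname{Re}w\le\log L+2$, $|\operatorname{Im}w|\le1$, we have $\lambda(\Psi(w))\ge M-3$. By (10),

$$\log\frac{t(w)-t_*}{1+a}=w+o(1)$$

uniformly on this rectangle. By Rouché's theorem, $t(w)-t_*$ has a holomorphic inverse $W$ on $\{|\arg t|<3/4,\ 1/2<|t|<2L\}$, with values in the rectangle. On this set $\phi=\Psi\circ W$. The map $\Psi$ is injective on the rectangle, because $p'\circ\Psi$ is. This proves (i).

*Proof of (ii).* By (11), the limiting form of (3) in the variable $w$ is

$$w_0=0,\qquad(1+a)\int_{w_k}^{w_{k+1}}e^{-av}\,dv=e^{-(1+a)w_k}.$$

This recursion defines an increasing real sequence, since $(1+a)\int_w^\infty e^{-av}dv>e^{-(1+a)w}$ for $w\ge0$. The sequence can have no finite limit. Fix $k_0$ with $(1+a)e^{w_{k_0}}>32K$. By Hurwitz's theorem and induction, $x_k=\Psi(w_k+o(1))$ for $k\le k_0$. So we can take $t_{k_0}=(1+a)e^{w_{k_0}}+o(1)$. □

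From now on, $\sigma=\operatorname{Re}t_{k_0}$. By (i), $m(s)\ge s/2$ on $[\sigma,L]$. By (7), on that interval,

$$J(s)\le2+16\log(s/\sigma)\le16s/\sigma\le\rho(s)/K .$$

Hence **(8) always holds for $\sigma\le s\le L$**, and it remains only to check it for $s\ge L$.

## 4. Accessibility for a given polynomial

If $p=(z-\zeta)^d$, then $x_k-\zeta=w_k(x_0-\zeta)$, where $w_0=1$ and $w_{k+1}=w_k-w_k^d/d$. Since $w_k\to0$, we have $E(p)=\{\zeta\}$. All other polynomials are covered by the next theorem.

**Theorem 5.** *Let $p$ have degree $d\ge2$ and at least two distinct roots. There are between $1$ and $2(d-1)^2$ analytic arcs tending to $\infty$, on each of which $\arg p'$ is constant, and positive constants $R_0,C_1,C_2$, depending on $p$, such that:*

(i) *every $x\in E(p)$ with $|x|\ge R_0$ is within distance $C_1|x|^{2-d}$ of one of the arcs;*

(ii) *for each arc and each $R\ge R_0$, the points $x$ within that distance of the arc, with $R\le|x|\le2R$, from which (3) tends to $\infty$ have area at least $C_2R^{3-d}$.*

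*Consequently,*

$$\operatorname{area}\big(E(p)\cap\{R\le|x|\le2R\}\big)\asymp R^{3-d}\qquad(R\to\infty),$$

*and $E(p)$ has finite area if and only if $d\ge4$.*

**Proof.** After a dilation, which commutes with (3), the roots lie in the unit disc. Near infinity, $\tilde z=(p'(z)/d)^{1/(d-1)}=z+O(1)$ is a conformal coordinate. Put $\theta(z)=-(d-1)\arg\tilde z$.

For large $x_0$, the shortest ray to $x_0$ is radial in the cone and has direction $\theta(x_0)+o(1)$. So the direction in Lemma 4 is $\theta(x_0)$. Also $L\asymp1/|\varepsilon|\asymp|x_0|^{d-1}$. The arcs of the theorem are the sets $\{\theta(z)=\theta_0\}$ with $\theta_0$ singular, and Lemma 1 bounds their number.

*A bound for $J$.* We claim that, for large $x_0$,

$$\rho\ge1\text{ on }[\sigma,s]\quad\Longrightarrow\quad J(s)\le C(1+|\varepsilon|s).\tag{12}$$

Divide $[\sigma,s]$ into intervals of length at most $\tau_0/|\varepsilon|$. On each of them, the ray stays in the cone $\{r<2\tau_0\}$ or in the bounded set $\{r\ge\tau_0\}$.

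In the first case, the ray is a straight segment in the variable $\tau$, so $\arg\tau$ varies by less than $\pi$. As $p\sim\text{const}\cdot\xi^{-d}$, the variation of $\arg\phi'$ is bounded. Moreover $\rho=|\tau/\varepsilon|\ge1$, which gives $\int\rho^{-2}\le\pi$ on the interval.

In the second case, $|\phi''/\phi'|=|\varepsilon p'(\phi)|\le C|\varepsilon|$ and $\rho\ge\tau_0/|\varepsilon|$, so both contributions are again bounded.

Finally, $c\asymp1/|\varepsilon|$ whenever it is defined. This proves (12). Hence there is a constant $A_p$ such that (8) holds whenever $x_0$ is large and

$$\rho(s)\ge A_p(1+|\varepsilon|s)\qquad(L\le s<S).\tag{13}$$

*Proof of (i).* Suppose that $\theta(x_0)$ is at distance at least $C|\varepsilon|$ from every singular direction. If $C$ is large, (5) gives (13) with $S=\infty$, and (3) converges by Lemma 3. An angular distance $O(|x|^{1-d})$ corresponds to a Euclidean distance $O(|x|^{2-d})$, so (i) follows.

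*Proof of (ii).* Fix a singular direction $\theta_0$ with return time $H$. On a sector about the corresponding arc,

$$\Omega=He^{i\theta_0}p'(x_0)$$

is a conformal coordinate for $x_0$, and it is real and positive on the arc. For a large integer $n$, let $x_0$ be the point with $\Omega=n+\nu$. We study the holomorphic functions

$$F_{n,j}(\nu)=x_{n-j}/x_0 .$$

Let $j$ be large and $|\nu|\le j/2$, and let $n$ be large in terms of $j$. The constants below do not depend on $j$, $\nu$ or $n$.

Since $\theta(x_0)\to\theta_0$ as $n\to\infty$, the ray $\phi$ stays close to $\gamma_{\theta_0}$ outside the cone. On its return to the cone it satisfies

$$\tau(\phi(t))=\varepsilon(t-\Omega).\tag{14}$$

For $s\le n-2j/3$ we have $\operatorname{Re}\Omega-s\ge(n-s)/4$. Consequently $\rho(s)\ge(n-s)/C$ on $[L,n-2j/3]$. As $|\varepsilon|n\le C$, condition (13) holds with $S=n-2j/3$, and $J\le C$ on $[\sigma,S)$.

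We apply Lemma 3. If $n-2j\le s_k\le n-3j/4$, then $|t_k-\Omega|\asymp j$, while $|t_{k_0}|\asymp1$. In the cone $|p|\asymp|\tau|^{-d/(d-1)}$, so (14) gives

$$\log|\phi'(t_k)/\phi'(t_{k_0})|=O(\log j).$$

The corresponding change of argument is bounded, by (7), (9) and the bound on $J$. Thus (9) gives $t_k=k+O(\log j)$ for these $k$. The $s_k$ cross the interval $[n-2j,\,n-3j/4]$ in bounded steps, so $k=n-j$ is one of these indices when $j$ is large.

Now use (14), together with $\tau(z)\sim z^{1-d}/(d-1)$ and $1/\varepsilon\sim dx_0^{d-1}$. We obtain

$$\frac d{d-1}F_{n,j}(\nu)^{1-d}=-(j+\nu)+O(\log j)\qquad(|\nu|\le j/2).$$

For each large $j$, the functions $F_{n,j}$ are therefore bounded on $|\nu|<j/2$ as $n\to\infty$. Comparing $\nu=0$ with $\nu=j/4$ shows that none of their limits is constant.

In the variable $w=z/x_0$, the iteration (3) converges locally uniformly to $G(w)=w-w^d/d$. Hence $F_{n,0}-G^{\circ j}\circ F_{n,j}\to0$ on $|\nu|<j/2$. Since $j$ is arbitrarily large, every subsequence of $(F_{n,0})$ has a further subsequence that converges locally uniformly to a nonconstant entire function.

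By Liouville's theorem, each such limit has modulus greater than $9$ on some disc. Arguing by contradiction along subsequences, we find $B,\delta>0$ such that, for every large $n$, $|F_{n,0}|>8$ on some disc of radius $\delta$ inside $|\nu|<B$. For large $x_0$, each step of (3) at least doubles the modulus of a point with $|z|\ge8|x_0|$. So all these starting points escape to $\infty$.

In the $x_0$-plane, such a disc lies at distance $\asymp n^{1/(d-1)}$ from the origin and has area $\asymp|x_0|^{4-2d}$. It lies within $O(|x_0|^{2-d})$ of the arc. The discs have bounded overlap, and $\asymp R^{d-1}$ of them lie in $R\le|x|\le2R$. This proves (ii), after increasing $C_1$ if necessary.

The last assertions follow by summing over dyadic annuli. □

By (4), the proof also gives an explicit test. If the roots are simple, then (3) converges from every sufficiently large $x_0$ such that

$$\Big|\operatorname{Re}\sum_{\zeta\in S}\frac{p'(x_0)}{p'(\zeta)}\Big|\ge C\tag{15}$$

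for all $S\subset Z$ with $\sum_{\zeta\in S}1/p'(\zeta)\ne0$. Here $C$ depends only on $p$. Condition (15) is a global counterpart of the condition $\operatorname{Re}(p'(x_0)/p'(\zeta))>1/2$ for a single root to be attracting.

## 5. Accessibility uniformly in the polynomial

The constants in Theorem 5 degenerate when roots cluster. We now replace (12) by an estimate that does not depend on the position of the roots.

**Lemma 6.** *There is an absolute constant $A$ with the following property. In the situation of Lemma 4, suppose that $\alpha=Ad(\log L)/L\le1/2$ and that no singular direction is at distance less than $\alpha$ from $\theta$. Then (3) converges to a root.*

**Proof.** *Step 1: a lower bound for the period.* If $T<\infty$, we claim that

$$bc\ge\tfrac12L\sin\alpha.\tag{16}$$

Choose the sign of $\Pi$ so that $\operatorname{Re}\Pi\ge0$. By Lemma 2 and the identity theorem, $\phi(t+\Pi)=\phi(t)$ on the convex set $\Sigma\cap(\Sigma-\Pi)$.

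If $\Pi\in\Sigma$, this would keep $\phi(s)$ bounded as $s\to0$. So $\Pi\notin\Sigma$, that is, $b\ge\sin\alpha$. This proves (16) when $c\ge L/2$.

If $c<L/2$, Lemma 4(i) gives $\phi(L+\Pi)\ne\phi(L)$. Hence $L+\Pi\notin\Sigma$, and $bc=|\operatorname{Im}\Pi|\ge L\tan\alpha$.

*Step 2: crossings with perpendicular rays.* There are $2(d-1)$ rays whose direction is congruent to $\theta+\pi/2$ modulo $\pi$. Let $X$ be the set of times $s>0$ at which $\phi(s)$ lies on one of them.

If $s\notin X$, the solution through $\phi(s)$ exists for all imaginary times. So $\phi$ is holomorphic on the vertical strip over any open interval of $(0,\infty)$ that avoids $X$. Therefore

$$\rho(s)\ge\operatorname{dist}(s,X\cup\{0\}).\tag{17}$$

We claim that, if $\phi$ meets the same perpendicular ray at times $s'<s''$, then

$$s''\ge T\qquad\text{and}\qquad s''-s'\ge c\sqrt{1-b^2}.\tag{18}$$

Let $\eta$ be the arc of that ray between $\phi(s')$ and $\phi(s'')$. We may replace $s''$ by the first time after $s'$ at which $\phi$ meets $\eta$, and shorten $\eta$ accordingly. Then $\eta\cup\phi([s',s''])$ is a Jordan curve.

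The flow crosses $\eta$ in one sense only. As in the Poincaré–Bendixson theorem, the closed bounded region enclosed by the curve is forward or backward invariant. It is not backward invariant, because $\phi$ comes from $\infty$. So every trajectory starting on $\eta$ exists for all positive time.

Write $\eta$ as $\phi(s'+iy)$, with $y$ between $0$ and $h$. We have shown that $\phi$ continues to the closed half-strip to the right of this vertical segment. The half-strip contains the segment from $s'+ih$ to $s''$, and $\phi$ has equal values at its endpoints. Thus $s'+ih-s''$ is a period at $s''$. Lemma 2 and (6) now give (18).

*Step 3: the integral of $1/m$.* For any finite set $Y\subset[0,\infty)$ and any $s\ge1$,

$$\int_1^s\frac{ds'}{\max\{s'\sin\alpha,\ \operatorname{dist}(s',Y\cup\{0\})\}}\le2\log s+C\,\#Y\,\log\frac1\alpha.\tag{19}$$

Indeed, the integrand is at most $2/s'$ unless $|s'-y|<s'/2$ for some $y\in Y$. In that case $2y/3<s'<2y$, and the integral of $1/\max\{\frac23y\sin\alpha,|s'-y|\}$ over this interval is $O(\log(1/\alpha))$.

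Fix $s\ge L$. Put $N=\max\{s-T,0\}/c$, with $N=0$ if $T=\infty$. We choose $Y$ as follows.

* If $s\le T$ or $b\le1/2$, take $Y=(X\cap(0,s))\cup\{s\}$. By (18), $\#Y\le Cd(1+N)$.
* Otherwise take $Y=(X\cap(0,T))\cup\{T\}$. By (18), $\#Y\le2d$.

In both cases, (17) and (6) give $\rho(s')\ge\frac12\operatorname{dist}(s',Y\cup\{0\})$ for $s'\le s$. Combining this with (5), (19) and $1/\alpha\le L$, we get

$$\int_\sigma^s\frac{ds'}{m(s')}\le N+\int_\sigma^s\frac{ds'}{\rho(s')}\le4\log s+Cd(1+N)\log L .$$

By (5), (6) and (16),

$$1\le\frac{\rho(s)}{L\sin\alpha},\qquad\log s\le\frac{\rho(s)\log L}{L\sin\alpha},\qquad N\le\frac{\rho(s)}{bc}\le\frac{2\rho(s)}{L\sin\alpha}.$$

Also $m\ge\frac12L\sin\alpha\ge A/4$ on $[L,\infty)$. For large $A$ we thus have $m\ge K$ on $[\sigma,\infty)$, and (7) yields

$$J(s)\le1+9\int_\sigma^s\frac{ds'}{m(s')}\le\frac{Cd\log L}{\alpha L}\,\rho(s)=\frac CA\,\rho(s).$$

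So (8) holds with $S=\infty$ when $A$ is large, and Lemma 3 applies. □

**Theorem 7.** *There is an absolute constant $C$ such that the following hold for polynomials of degree $d\ge2$ with all roots in the closed unit disc.*

(i) *For every $R>1$, the proportion of the circle $|x|=R$ that lies in $E(p)$ is at most*

$$Cd^3\Big(1+d\log\frac{R+1}2\Big)\Big(\frac2{R+1}\Big)^{d-1}.$$

(ii) *If $d\ge4$, the part of $E(p)$ outside the unit disc has area at most $C(\log d)/d$, and*

$$\Big|\sup_p\operatorname{area}E(p)-\pi\Big|\le C\,\frac{\log d}d .$$

**Proof.** (i) Write $\lambda=\lambda(R)$. After increasing $C$, the bound exceeds $1$ unless $\lambda\ge2M$ and the number $\alpha$ of Lemma 6 is at most $1/2$. So we assume both.

By Lemmas 1 and 6, the method can fail only if $\arg p'(x_0)$, taken modulo $2\pi$, lies in a fixed set of measure at most

$$4(d-1)^2\alpha\le Cd^3\lambda e^{-\lambda}.$$

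The zeros of $p'$ lie in the closed unit disc. So, as $\beta$ goes from $0$ to $2\pi$, the function $\arg p'(Re^{i\beta})$ increases by $2\pi(d-1)$, with derivative at least $(d-1)/2$. The preimage of a set of angles therefore has at most twice its measure, and (i) follows.

(ii) The annulus where $0<\lambda\le15\log d$ has area $O((\log d)/d)$. For $d\ge4$ we have $R\,dR\le4e^{2\lambda/3}\,d\lambda/(d-1)$. By (i), the part of $E(p)$ beyond that annulus has area at most

$$Cd^2\int_{15\log d}^\infty(1+\lambda)e^{-\lambda/3}\,d\lambda\le\frac{C\log d}{d^3}.$$

For the lower bound, take $p=z^d-1$ and $0<|x_0|\le(4d)^{-1/(d-1)}$. Then $|\varepsilon|\ge4$ and $|p(x_0)|\ge7/8$, so $|x_1|\ge2$. For $|z|\ge2$,

$$|z-\varepsilon p(z)|\ge4(|z|^2-1)-|z|\ge2|z| .$$

Hence $E(p)$ contains a disc of area $\pi(4d)^{-2/(d-1)}=\pi-O((\log d)/d)$. □

The exponent $d-1$ in (i) is optimal by Theorem 5. The example $z^d-1$ shows that the threshold $R=1$ is optimal too.

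## 6. The predictor–corrector method versus Newton's and Steffensen's methods

Let $p$ have simple roots. Each root is a superattracting fixed point of (2). So there is $\eta_p>0$ such that (2) converges at least quadratically from every point with $|p|\le\eta_p$.

We consider the predictor–corrector method of [1] in the following form: apply (3) until $|p(x_k)|\le\eta_p$, and apply (2) from then on. It evaluates one derivative in all.

The area estimate in part (ii) below is of the same kind as Haruta's for Newton maps of $pe^h$ [18]. Part (iii) is classical.

**Theorem 8.** *Let $p$ have degree $d\ge3$ and simple roots.*

(i) *The predictor–corrector method converges to a root, at least quadratically, from every point outside $E(p)$. The upper bounds of Theorems 5 and 7 therefore apply to its exceptional set, under the hypotheses of those theorems. In particular, that set has finite area if $d\ge4$.*

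(ii) *The starting points from which Steffensen's method converges form a set of finite area.*

(iii) *If Newton's method has an attracting cycle of period at least two, it fails on a subset of $|x|\le R$ of area $\asymp R^2$ for large $R$.*

**Proof.** (i) If $x_0\notin E(p)$, then $p(x_k)\to0$ along (3), so the switch takes place.

(ii) Let $h$ be a polynomial with

$$h'=\sum_{j=2}^d\frac{p^{(j)}p^{\,j-2}}{j!}.$$

Its degree is $\delta=(d-1)^2\ge4$. By Taylor's formula, (2) is the map $z\mapsto z-1/(h'+p'/p)$, which is Newton's method for $pe^h$. Hence $w_k=h(x_k)$ satisfies

$$w_{k+1}=w_k-1+O(1/|w_k|)$$

while $w_k$ is large.

Suppose that $w_0$ is large and $|\operatorname{Im}w_0|\ge|w_0|^{1/4}$. Then

$$|w_0-k|\ge\tfrac12(|w_0|+k)^{1/4},\qquad\sum_{j<k}\frac1{|w_0-j|}\le C\log(|w_0|+k).$$

By induction, $|w_k-(w_0-k)|\le|w_0-k|/2$ for all $k$, and so $x_k\to\infty$.

The remaining large values of $w_0$ satisfy $|\operatorname{Im}w_0|<|w_0|^{1/4}$. Since $|dz/dw|\asymp|w|^{1/\delta-1}$, their preimage under $h$ has area at most

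$$C\int_1^\infty s^{1/4+2/\delta-2}\,ds<\infty .$$

(iii) Infinity is a repelling fixed point of Newton's map. It lies in the Julia set, which is the boundary of the basin of the cycle [19]. So the basin contains a small disc in a linearizing neighbourhood of $\infty$. The successive preimages of this disc under the branch fixing $\infty$ lie at distances $\asymp(d/(d-1))^k$ from the origin and have areas $\asymp(d/(d-1))^{2k}$. □

## 7. Application

We illustrate the three regimes of Theorem 5.

For $p=z^2-1$, the point $x_0$ is the only finite critical point of the map iterated in (3), and the multipliers at $\pm1$ are $1\mp1/x_0$. If $|\operatorname{Re}x_0|>1/2$, one root is attracting, and it attracts $x_0$ by Fatou's theorem [19]. If $|\operatorname{Re}x_0|<1/2$, both roots are repelling, so convergence requires landing exactly on a root. This happens for only countably many $x_0$. Up to a null set, $E(p)$ is thus a strip of constant width, as Theorem 5 predicts.

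For $p=z^3-1$, the example drawn in [1], the residues of $1/p$ are $\zeta/3$. By (4), the arcs of Theorem 5 lie among the twelve half-lines

$$\arg x\in\frac\pi4+\frac\pi6\,\mathbb Z .$$

The modified Newton's method converges from every large $x_0$ at distance more than $C/|x_0|$ from these half-lines. It fails on an area of order $\log R$ in $|x|\le R$. Steffensen's method succeeds only on a set of finite area.

Finally, for $d\ge4$, consider

$$p(z)=z^d-(d-1)z+(d-1).$$

At a critical point $z$ we have $|z|<1$ and $p(z)=(d-1)(1-(d-1)z/d)\ne0$, so the roots are simple. Newton's map exchanges $0$ and $1$, and its derivative vanishes at $0$. It therefore has an attracting cycle, which persists for all nearby polynomials of degree $d$. On this open set of polynomials, Theorems 5 and 8 give the following sizes for large $R$.

| Method | Area in $\lvert x\rvert\le R$ of the points of failure |
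|---|---|
| Steffensen | $\pi R^2-O(1)$ |
| Newton | $\asymp R^2$ |
| Predictor–corrector | $O(1)$ |

For these equations, the predictor–corrector method converges from a set of positive density on which Newton's method fails, whereas the reverse happens only on a set of finite area.

## References

[1] J.A. Ezquerro, M.A. Hernández, N. Romero, A.I. Velasco, On Steffensen's method on Banach spaces, J. Comput. Appl. Math. 249 (2013) 9–23.

[2] A. Cordero, F. Soleymani, J.R. Torregrosa, S. Shateyi, Basins of attraction for various Steffensen-type methods, J. Appl. Math. 2014 (2014) 539707.

[3] S. Amat, S. Busquier, Á.A. Magreñán, Improving the dynamics of Steffensen-type methods, Appl. Math. Inf. Sci. 9 (5) (2015).

[4] A. Wagemakers, V. Periwal, Efficient and stable derivative-free Steffensen algorithm for root finding, arXiv:2503.10402.

[5] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

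[6] C. McMullen, Families of rational maps and iterative root-finding algorithms, Ann. of Math. 125 (1987) 467–493.

[7] B. Reinke, D. Schleicher, M. Stoll, The Weierstrass root finder is not generally convergent, arXiv:2004.04777.

[8] T. Grabbel, N. Srkalovic, D. Schleicher, The Ehrlich–Aberth root finder is not generally convergent, arXiv:2611.02143.

[9] S. Smale, On the efficiency of algorithms of analysis, Bull. Amer. Math. Soc. 13 (1985) 87–121.

[10] J. Friedman, On the convergence of Newton's method, J. Complexity 5 (1989) 12–33.

[11] J. Hubbard, D. Schleicher, S. Sutherland, How to find all roots of complex polynomials by Newton's method, Invent. Math. 146 (2001) 1–33.

[12] A. Douady, F. Estrada, P. Sentenac, Champs de vecteurs polynomiaux sur $\mathbb C$, manuscript, 2005.

[13] B. Branner, K. Dias, Classification of complex polynomial vector fields in one complex variable, J. Difference Equ. Appl. 16 (2010) 463–517.

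[14] G. Tahar, Counting saddle connections in flat surfaces with poles of higher order, arXiv:1606.03705.

[15] P. Lavaurs, Systèmes dynamiques holomorphes: explosion de points périodiques paraboliques, Thesis, Université Paris-Sud, 1989.

[16] R. Oudkerk, The parabolic implosion for $f_0(z)=z+z^{\nu+1}+O(z^{\nu+2})$, Thesis, University of Warwick, 1999.

[17] X. Buff, Tan Lei, Dynamical convergence and polynomial vector fields, J. Differential Geom. 77 (2007) 1–41.

[18] M.E. Haruta, Newton's method on the complex exponential function, Trans. Amer. Math. Soc. 351 (1999) 2499–2513.

[19] J. Milnor, Dynamics in One Complex Variable, third ed., Princeton University Press, 2006.
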